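# Sampling on a Skeleton: The Sample Complexity of Robust Data-Driven Control by Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust data-driven controllers turn Lipschitz bounds on model error into guarantees, and they are usually supplied with data that fill the state space. We ask how much of this data is needed. Consider a control-affine system with $n$ states, $m<n$ independent inputs, and an exponential control Lyapunov function with Lipschitz gradient. State derivatives are measured exactly at chosen points, and the errors in the drift and the input matrix have Lipschitz bounds $\ell_f\ge1$ and $\ell_g$. We show that $O(\ell_f^{\,n-m}\log(1/\varepsilon)+\ell_g^{\,n})$ samples make the convex controller of Taylor et al. feasible from the unit ball down to radius $\varepsilon$, after a small perturbation of the certificate. The experiments are fixed in advance, and the drift is sampled finely only on the $(n-m)$-dimensional skeleton of a mesh. Conversely, fix such a system, let $\ell_f\ge\ell_g$ with $\ell_f$ large, and let both bounds be at least twice the true constants. Then for small $\varepsilon$ every locally Lipschitz static feedback needs this many samples, up to a factor depending on the system. We also treat input limits and safety, and we find the exact leading constant for the inverted pendulum.

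## I. Introduction

A controller that is certified from measurements can be trusted when its model cannot. The price is paid in experiments, which take time and wear out hardware. It is therefore important to know where a nonlinear system has to be measured, and where measurements can be omitted.

Taylor, Dorobantu, Dean, Recht, Yue, and Ames [1] gave a convex controller that enforces the inequality of a *control certificate function* (CCF) against all model errors allowed by a dataset and two Lipschitz bounds. They observed that few inputs need to be tried, provided that the states are covered densely. Dense covers also underlie the verification of learned Lyapunov and barrier functions [2], [3]. Related error bounds are built in [4], and their effect on feasibility is studied in [5]. The closest deterministic sample bound we know of is that of Siegelmann and Mallada [6]. It counts trajectories, is logarithmic in the target radius, and has the full state dimension as its exponent. The minimax rates of [7] concern a different criterion, the probability of violating a decrease condition when the input matrix is known. For linear systems, stabilization can require less data than identification [8], [9], and underactuation makes learning harder [10].

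Is dense coverage of the states necessary? Classically, a certificate $V$ constrains the drift only where $L_gV=0$ [11], and high gain rejects errors in the actuated directions [12]. This suggests sampling near a set of dimension $n-m$, but there are two obstacles. First, the location of that set depends on the unknown system. Second, actuation uncertainty thickens it, because a small value of $L_gV$ cannot be distinguished from zero. We will see that both obstacles are real for a fixed certificate. We remove them by reshaping the certificate so that its unactuated set moves to where the data are.

**Our contribution:** Let $\ell_f$ and $\ell_g$ be the Lipschitz bounds on the drift and actuation errors, and let $U\le\infty$ be a sufficiently large input limit. Under the assumptions of Section II, for $\ell_f\ge\ell_g$, large $\ell_f$ and small $\varepsilon$, the least number of exact samples from which a locally Lipschitz static feedback can guarantee convergence to the $\varepsilon$-ball is
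$$
N^\star\asymp \ell_f^{\,n-m}\log\frac1\varepsilon+\Big(\ell_g+\frac{\ell_f}{U}\Big)^{n}. \tag{1}
$$
The implied constants depend on the system. Thus the exponent of drift uncertainty is the degree of underactuation, and the full dimension enters only through actuation uncertainty and input limits.

Section III attains (1) with the robust constraint of [1] and a list of experiments that is the same for a whole class of systems. Section IV proves the lower bound, which allows the experiments and the feedback to be chosen with knowledge of the system. It also shows that keeping the original certificate can lose a polynomial factor. Section V lowers both exponents by one for safety with unlimited inputs, and proves this optimal when the actuated directions are constant. Section VI gives the exact asymptotics for the pendulum of [1].

The reshaping is a quantitative form of Thurston's jiggling [13], [14]. Creases are used to remove tangencies in a similar spirit in [15]. The lower bound adds a counting argument to the degree obstruction of Brockett and of Krasnosel'skii and Zabreiko [16], [17].

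## II. Background

We first recall the controller of [1], and then define the quantity to be estimated. We write $|\cdot|$ for Euclidean and operator norms, and $B_s$ for the closed ball of radius $s$ about the origin.

### A. Data Robust Control

The true system is
$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,
$$
with $f(0)=0$ and $1\le m<n$. Put $d=n-m$. A locally Lipschitz model $(\hat f,\hat g)$ is given. The errors $f-\hat f$ and $g-\hat g$ are known to be $\ell_f$-Lipschitz and $\ell_g$-Lipschitz on $\mathbb R^n$. Feedback inputs must satisfy $|u|\le U$, where $U=\infty$ is the case considered in [1]. We abbreviate
$$
\kappa=\ell_g+\ell_f/U .
$$

A dataset consists of $N$ triples $(x_i,u_i,\dot x_i)$ generated by the true system. A system $(f',g')$ is *consistent* if it reproduces the data, obeys the two Lipschitz bounds, and has $f'(0)=0$. Set
$$
\tilde F_i=\dot x_i-\hat f(x_i)-\hat g(x_i)u_i,\qquad E_i(x)=(\ell_f+\ell_g|u_i|)\,|x-x_i|,
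$$
$$
\mathcal U(x)=\{(A,b): |b+Au_i-\tilde F_i|\le E_i(x)\text{ for all } i\}.
$$
The error at $x$ of every consistent system lies in $\mathcal U(x)$. Given a $C^1$ certificate $C$ and a continuous comparison function $\alpha$, the controller of [1] selects the input closest to a desired one subject to
$$
\nabla C(x)^\top\big(\hat f(x)+b+(\hat g(x)+A)u\big)\le-\alpha(C(x))\quad\text{for all }(A,b)\in\mathcal U(x). \tag{2}
$$
This is a second-order cone program [1, Theorem 1], and it remains one when the input limit is added.

Our upper bounds verify (2) one sample at a time. Define
$$
H_i(x)=\nabla C(x)^\top\big(\hat f(x)+\hat g(x)u_i+\tilde F_i\big)+|\nabla C(x)|E_i(x)+\alpha(C(x)).
$$
We say that the data *certify* $C$ at $x$ if $H_i(x)<0$ for some $i$ with $|u_i|\le U$. In that case $u_i$ satisfies (2) strictly. Write $L_fC=\nabla C^\top f$ and $L_gC=\nabla C^\top g$. Since the true error lies in $\mathcal U(x)$,
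$$
H_i(x)\le L_fC(x)+L_gC(x)u_i+\alpha(C(x))+2|\nabla C(x)|E_i(x). \tag{3}
$$

Certification on a compact set yields a smooth feedback by the usual patching argument (compare [5, Proposition 5.1]). Take smooth functions $\varphi_i\ge0$ supported in the open sets $\{H_i<0\}$, for the samples with $|u_i|\le U$. Choose them so that their sum is at most one everywhere and equals one on the compact set. Then $k=\sum_i\varphi_iu_i$ satisfies $|k|\le U$. On the compact set it satisfies (2), and for every consistent system
$$
\dot C+\alpha(C)\le\textstyle\sum_i\varphi_iH_i<0 . \tag{4}
$$
We use this feedback in closed-loop statements, so no regularity of the minimizer in [1] is needed.

### B. Sample Complexity

The following definition adapts the terminology of [8].

**Definition 1 (Informative Data).** Fix $r>0$. A dataset is *$\varepsilon$-informative* if there is a locally Lipschitz $k:\mathbb R^n\to\mathbb R^m$ with $|k|\le U$ that has the following property. For each consistent system there is a time $T$ such that all closed-loop solutions starting in $B_r$ exist for $t\ge0$ and lie in $B_\varepsilon$ for $t\ge T$. The least size of such a dataset is denoted by $N^\star$.

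No certificate appears in this definition. The minimum is over all datasets, so a lower bound on $N^\star$ also applies to adaptively chosen experiments.

**Assumption 1.** There are constants $0<\mu\le1\le M$, a compact set $\Omega\subseteq B_1$, a $C^1$ function $V:\mathbb R^n\to\mathbb R$, and an $M$-Lipschitz function $\alpha$ such that:

- (a) On $B_2$, we have $|f(x)|\le M|x|$, the map $g$ is $M$-Lipschitz, and the $m$ singular values of $g(x)$ lie in $[\mu,M]$.
- (b) The gradient $\nabla V$ is $M$-Lipschitz on $B_2$ and vanishes at the origin.
- (c) Each $x\in\Omega$ admits an input with $|u|\le M|x|$ and $L_fV(x)+L_gV(x)u+\alpha(V(x))\le-\mu|x|^2$.

This is a quantitative version of the assumption in [1] that a valid CCF is known. We speak of the *stabilization setting* when, in addition, $\Omega=B_1$, $V(0)=0$, $V(x)\ge\mu|x|^2$ on $B_1$, and $\alpha\ge0$ on $[0,\infty)$. We then take $r=\sqrt{\mu/(4M)}$. After rescaling the state, this setting includes every $C^1$ system whose linearization is stabilizable and has independent inputs.

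**Assumption 2.** The true errors are $(\ell_f/2)$-Lipschitz and $(\ell_g/2)$-Lipschitz.

*Remark 1.* Assumption 2 is used only for lower bounds. Assumption 1 guides the design, but certification is a property of the data. A wrong guess for $\mu$ or $M$ can therefore cause infeasibility, but not a false guarantee.

## III. Control Synthesis from Data on a Skeleton

In this section we fix a mesh and add shallow facets to $V$, so that the certificate has control authority everywhere except near the $d$-dimensional faces. Implied constants depend only on $n,\mu,M$ and the tolerance $\nu$ introduced below.

For a vertex $v$ of a triangulation, let $\lambda_v$ be the piecewise affine function that equals one at $v$ and zero at all other vertices.

**Lemma 1 (Graded Mesh).** *There is $K=K(n)\ge1$ such that, for each $h\in(0,1/4]$, the set $\mathbb R^n\setminus\{0\}$ has a locally finite triangulation, invariant under $x\mapsto2x$, in which:*

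1. *every simplex containing $x$ has diameter at most $h|x|$;*
2. *$|\nabla\lambda_v(x)|\le K/(h|x|)$ for every vertex $v$ and almost every $x$;*
3. *every vertex belongs to at most $K$ faces.*

*Proof.* Start with the triangulation by the simplices
$$
2^j\operatorname{conv}\{s_1e_1,\dots,s_ie_i,\,2s_ie_i,\dots,2s_ne_n\},\qquad j\in\mathbb Z,\ \ s\in\{\pm1\}^n,\ \ 1\le i\le n .
$$
The displayed vertex orders agree on common faces. The edgewise subdivision of order $p$ [18] cuts an ordered simplex into $p^n$ pieces, compatibly with its faces. Each piece is a translate of $1/p$ times one of $n!$ simplices that do not depend on $p$. Take $p=\lceil K_0/h\rceil$ with $K_0(n)$ large. Property 1 follows. Only finitely many shapes occur, so an $n$-simplex containing $x$ contains a ball of radius $c(n)h|x|$. This gives property 2, and comparing volumes gives property 3. ∎

Given $\varepsilon\in(0,1/2]$, let $\mathcal A=\{\varepsilon\le|x|\le1\}$. Let $\mathcal T$ be the finite complex formed by the $n$-simplices that meet $\mathcal A$. It lies in $B_2$. The *skeleton* $\Sigma$ is the union of its $d$-dimensional faces.

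**Lemma 2 (Faceted Certificates).** *Let Assumption 1(a,b) hold and let $0<\nu\le1$. There are $h\in(0,1/4]$ and $\gamma\in(0,\mu\nu/2]$, depending only on $n,\mu,M,\nu$, with the following property. For every $\varepsilon\in(0,1/2]$ and $\delta\in(0,h]$ there is a $C^1$ function $C$ with*
$$
|C(x)-V(x)|\le\nu|x|^2,\qquad|\nabla C(x)-\nabla V(x)|\le\nu|x|, \tag{5}
$$
*such that, for $x\in\mathcal A$,*
$$
\operatorname{dist}(x,\Sigma)>2nK\delta|x|\quad\Longrightarrow\quad|L_gC(x)|\ge\gamma|x| . \tag{6}
$$
*The function $C$ depends on the system only through the values of $g$ at the vertices of $\mathcal T$.*

The point is that $\gamma$ does not deteriorate as $\delta\to0$. A face of dimension $d+1$ always contains an actuated direction. The slope of a piecewise affine function in that direction is shared by all simplices around the face, so it survives smoothing at any small scale.

*Proof.* Set
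$$
K_1=4nK,\qquad\eta=\frac{\nu}{2K_1},\qquad\theta=\frac{\eta}{12n^2K},\qquad h=\frac{\mu\theta}{16M^2},\qquad\gamma=\frac{\mu\theta}2 .
$$

*1) Choosing the facets.* For numbers $\xi_v\in[-1,1]$ indexed by the vertices of $\mathcal T$, define
$$
\zeta=\sum_v h|v|^2\xi_v\lambda_v .
$$
This function is Lipschitz and vanishes near the origin. By Lemma 1, $|\zeta(x)|\le2h|x|^2$, and $|\nabla\zeta(x)|\le K_1|x|$ almost everywhere.

For each face $\tau$ of $\mathcal T$ of dimension $1$ or $d+1$, choose a vertex $v_\tau$ and a unit vector $w_\tau$ parallel to $\tau$. In dimension $d+1$, choose $w_\tau$ in the range of $g(v_\tau)$. This is possible because $(d+1)+m>n$. The edges will be needed only in Section V.

Write $w_\tau=\sum_v a_v(v-v_\tau)$, summing over the other vertices of $\tau$. On every simplex containing $\tau$, the derivative of $\zeta$ along $w_\tau$ is the same number,
$$
\zeta_\tau=\sum_v a_v\big(\zeta(v)-\zeta(v_\tau)\big).
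$$
We claim that the $\xi_v$ can be chosen so that, for all these faces,
$$
|\nabla V(v_\tau)^\top w_\tau+\eta\zeta_\tau|\ge\theta|v_\tau| . \tag{7}
$$

Choose them independently and uniformly. Since $|w_\tau|=1$, some $v\ne v_\tau$ has $|a_v|\ge1/(nh|v_\tau|)$. Since $|v|\ge\frac34|v_\tau|$, the coefficient of $\xi_v$ in $\zeta_\tau$ has magnitude at least $|v_\tau|/(2n)$. Conditioning on the other variables shows that (7) fails with probability at most $p=2n\theta/\eta$. Each face shares a vertex with at most $D=2nK$ faces, itself included.

The Lovász local lemma [19] says that finitely many events can all be avoided if each has probability at most $p$, each is mutually independent of all but $D-1$ others, and $3pD\le1$. Here $3pD=1$, which proves the claim.

*2) Smoothing.* Let $\phi$ be a smooth probability density supported in $B_1$, and set
$$
\zeta^\delta(x)=\int\zeta(x+\delta|x|y)\,\phi(y)\,dy,\qquad C=V+\eta\zeta^\delta .
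$$
The function $\zeta^\delta$ is smooth and vanishes near the origin. For $x\neq0$ and any vector $w$,
$$
\nabla\zeta^\delta(x)^\top w=\int\nabla\zeta(x+\delta|x|y)^\top\Big(w+\delta\,\frac{x^\top w}{|x|}\,y\Big)\phi(y)\,dy . \tag{8}
$$
As $(1+\delta)^2<2$, we obtain $|\zeta^\delta(x)|\le|x|^2$ and $|\nabla\zeta^\delta(x)|\le2K_1|x|$. This proves (5).

*3) Control authority.* Let $x$ satisfy the premise of (6). Order the vertices $v_0,\dots,v_n$ of a simplex containing $x$ by decreasing barycentric coordinate. Transferring the weights of $v_{d+1},\dots,v_n$ to $v_0$ gives a point of $\Sigma$. Hence
$$
\operatorname{dist}(x,\Sigma)\le n\,\lambda_{v_{d+1}}(x)\,h|x|,
$$
and so $\lambda_{v_{d+1}}(x)>2K\delta/h$.

By Lemma 1, the functions $\lambda_{v_0},\dots,\lambda_{v_{d+1}}$ stay positive on the ball of radius $\delta|x|$ about $x$. Every simplex meeting this ball therefore contains $\tau=\operatorname{conv}\{v_0,\dots,v_{d+1}\}$. Now (8) gives $\eta|\nabla\zeta^\delta(x)^\top w_\tau-\zeta_\tau|\le\delta|x|$, and (7) gives
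$$
|\nabla C(x)^\top w_\tau|\ge\big(\tfrac34\theta-2Mh\big)|x| .
$$
Write $w_\tau=g(v_\tau)u$ with $|u|\le1/\mu$. Using $|\nabla C(x)|\le2M|x|$ and $|g(x)-g(v_\tau)|\le Mh|x|$, we find
$$
|L_gC(x)u|\ge\big(\tfrac34\theta-2Mh-2M^2h/\mu\big)|x|\ge\tfrac12\theta|x| .
$$
This proves (6). ∎

We can now state the first main result.

**Theorem 1 (Universal Experiment Design).** *Fix $n,m,\mu,M$ and $0<\nu\le\mu/(6M^2)$. Let $\ell_f\ge1$, $\ell_g\ge0$, $0<\varepsilon\le1/2$ and $2M\sqrt m\le U\le\infty$. There is a list of*
$$
N\lesssim\ell_f^{\,d}\log(1/\varepsilon)+\kappa^n
$$
*state-input pairs, depending only on these numbers, with the following property. For every system, model and $V$ satisfying the Lipschitz bounds and Assumption 1, one can construct from $V$ and the resulting data a function $C$ that satisfies (5) and is certified on $\Omega\cap\mathcal A$. In particular, (2) is strictly feasible there with $|u|\le U$. All but $O(\log(1/\varepsilon)+\kappa^n)$ of the listed inputs are zero.*

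*Proof.* If $U=\infty$, replace it by $\max\{2M\sqrt m,\ell_f\}$. This increases $\kappa$ by at most one. Take $h$ and $\gamma$ from Lemma 2, and put
$$
\delta=\frac1{\ell_f}\min\Big\{h,\frac{\mu}{60nKM}\Big\},\qquad\delta_1=\frac{\gamma}{8M\sqrt m\,(1+\kappa)} .
$$
The list has two parts.

- *Unforced samples.* Apply $u=0$ on a subset of $\Sigma$ that comes within $\delta|y|/2$ of each $y\in\Sigma$.
- *Forced samples.* Apply the $2m$ inputs $\pm Ue_j$ at the vertices of $\mathcal T$ and on a $\delta_1$-net of $B_1$.

The complex $\mathcal T$ consists of $O(\log(1/\varepsilon))$ dilates of simplices from a fixed finite list. Each $d$-face needs $O(\delta^{-d})$ points, which gives the stated counts. The forced samples determine $g$ at the vertices, so Lemma 2 provides $C$.

Fix $x\in\Omega\cap\mathcal A$ and take $u$ from Assumption 1(c). We have $|f(x)+g(x)u|\le2M^2|x|$. By (5), replacing $V$ by $C$ changes the left side of that assumption by at most $3M^2\nu|x|^2\le\mu|x|^2/2$. Consequently
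$$
L_fC(x)+\alpha(C(x))\le-\tfrac12\mu|x|^2+M|x|\,|L_gC(x)| . \tag{9}
$$

Suppose first that $|L_gC(x)|<\gamma|x|$. Since $M\gamma\le\mu/4$, the right side of (9) is at most $-\mu|x|^2/4$. By (6), the point $y\in\Sigma$ nearest to $x$ is within $2nK\delta|x|$ of it, and $|y|\le2|x|$ by Lemma 1. Some unforced sample therefore has $|x-x_i|\le3nK\delta|x|$. By (3),
$$
H_i(x)\le\big(-\tfrac14\mu+12nKM\ell_f\delta\big)|x|^2<0 .
$$

Suppose instead that $|L_gC(x)|\ge\gamma|x|$. Some forced sample has $|x-x_i|\le\delta_1$ and $L_gC(x)u_i\le-U|L_gC(x)|/\sqrt m$. We have $M|x|\le U/(2\sqrt m)$ and $E_i(x)\le U\kappa\delta_1$. Thus (3) and (9) give
$$
H_i(x)\le-\tfrac12\mu|x|^2-\frac{U\gamma|x|}{2\sqrt m}+4MU\kappa\delta_1|x|<0 . \qquad\blacksquare
$$

*Remark 2.* The constant in Theorem 1 does not involve the Lipschitz constant of $f$, so the drift may be as rough as $\ell_f$ permits. Away from $\Sigma$, the drift is overpowered by the input and is never finely resolved.

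## IV. Optimality

We now show that no other choice of data and static feedback does better. In this section and the next, implied constants may depend on the true system and on the objects in Assumption 1. They do not depend on $\ell_f,\ell_g,U,\varepsilon$ or the dataset.

Let $X$ consist of the sampled states and the origin, and put $\rho(x)=\operatorname{dist}(x,X)$. We need two standard facts.

**Lemma 3 (Unobserved Errors).** *Under Assumption 2, if $|b|\le\ell_f\rho(x)/2$ and $|A|\le\ell_g\rho(x)/2$, then some consistent system takes the value $(f(x)+b,\,g(x)+A)$ at $x$.*

*Proof.* If $\rho(x)=0$, use the true system. Otherwise add $(\psi b,\psi A)$ to it, where $\psi(y)=\max\{0,\,1-|y-x|/\rho(x)\}$. ∎

**Lemma 4 (Closed-Loop Directions; cf. [16], [17]).** *Let $F$ be a locally Lipschitz vector field whose solutions from $B_r$ exist for all $t\ge0$ and lie in $B_\varepsilon$ for $t\ge T>0$. Let $\mathcal E\subseteq B_r$ be a solid ellipsoid centered at the origin with $B_\varepsilon$ in its interior. Let $O(x)$ be an orthogonal matrix depending continuously on $x\in\mathcal E$. Then $F\ne0$ on $\partial\mathcal E$, and $OF/|F|$ maps $\partial\mathcal E$ onto the unit sphere.*

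*Proof.* Let $\Phi_t$ be the flow. No equilibrium or periodic orbit meets $\partial\mathcal E$. Hence $(\Phi_t(x)-x)/t$ for $0<t\le T$, extended by $F(x)$ at $t=0$, is a homotopy without zeros on $\partial\mathcal E$. So is $s\Phi_T(x)-x$ for $0\le s\le1$. Thus $F/|F|$ has degree $(-1)^n$. The homotopy $O(sx)F(x)$ shows that $OF/|F|$ has degree $\pm1$, so it is onto. ∎

In the stabilization setting, put $r_0=\mu/(4M)=r^2$. Append to the columns of $g(x)$ a fixed orthonormal basis of $(\operatorname{range}g(0))^\perp$. On $B_{2r_0}$ the resulting square matrix has least singular value at least $\mu/2$. The Gram–Schmidt process then gives a Lipschitz orthogonal matrix $O(x)$ whose first $m$ rows span the range of $g(x)$. Let $Q(x)$ consist of its last $d$ rows, so that $Qg=0$.

The *unactuated drift* $q=Qf$ vanishes at the origin. Let $\Lambda>0$ be a Lipschitz constant for $q$ on $B_{2r_0}$.

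**Theorem 2 (Sample Complexity of Stabilization).** *Consider the stabilization setting under Assumption 2. If $\ell_f\ge\max\{1,4\Lambda,\ell_g\}$, $0<\varepsilon\le r_0^2$ and $2M\sqrt m\le U\le\infty$, then*
$$
N^\star\asymp\ell_f^{\,d}\log(1/\varepsilon)+\kappa^n .
$$

The reason for the first term is topological. On every sphere, the closed loop must somewhere move in each purely unactuated direction. High gain cannot increase the speed at such a state, so an unobserved error can bring the system to rest unless a sample lies nearby.

*Proof.* *1) Sufficiency.* Apply Theorem 1 with $\nu=\mu/(6M^2)$ and inner radius $r\varepsilon$. On $B_1$ we have $\frac\mu2|x|^2\le C(x)\le M|x|^2$. By (4) and compactness, a smooth feedback makes $\dot C$ uniformly negative on $\{r\varepsilon\le|x|\le1\}$ for all consistent systems.

For $\mu\varepsilon^2/4\le s\le\mu/4$, the set $\{x\in B_1:C(x)\le s\}$ avoids the unit sphere and has its boundary in this annulus. These sets are therefore forward invariant, and solutions pass from the largest to the smallest in bounded time. The largest contains $B_r$ and the smallest lies in $B_\varepsilon$.

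*2) Necessity.* Take an $\varepsilon$-informative dataset with feedback $k$, and put $F=f+gk$. For $x\in B_r\setminus B_\varepsilon$ we must have
$$
(\ell_f+\ell_g|k(x)|)\,\rho(x)<2|F(x)| . \tag{10}
$$
Otherwise we could choose $b+Ak(x)=-F(x)$ in Lemma 3, and $x$ would be an equilibrium of a consistent closed loop.

Fix $s\in(\varepsilon,r_0]$ and a unit vector $\omega\in S^{d-1}$. By Lemma 4 there is a state with $|x|=s$ and $O(x)F(x)=|F(x)|(0,\omega)\neq0$. As $Qg=0$, this gives $q(x)=|F(x)|\omega$. By (10), some $y\in X$ has $|y-x|<2|q(x)|/\ell_f$. With $t=2\Lambda/\ell_f\le1/2$, it follows that
$$
|y-x|<t|x|,\qquad|q(y)-q(x)|<t|q(x)| .
$$
In particular $y$ is a nonzero sampled state, $q(y)\ne0$, and
$$
\big|\log|y|-\log s\big|\le2t,\qquad\Big|\frac{q(y)}{|q(y)|}-\omega\Big|\le2t .
$$
For a given $y$, the pairs $(\log s,\omega)$ satisfying these inequalities have measure $O(t^d)$ in $\mathbb R\times S^{d-1}$, where $S^0$ carries counting measure. These sets cover $(\log\varepsilon,\log r_0]\times S^{d-1}$. Therefore
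$$
N\ge c(d)\,(\ell_f/\Lambda)^d\log(r_0/\varepsilon)\gtrsim\ell_f^{\,d}\log(1/\varepsilon).
$$

For the second term, use $|F|\le M(1+|k|)$ in (10). Since $|k|/(\ell_f+\ell_g|k|)\le1/\kappa$ and $\kappa\le2\ell_f$, we obtain $\rho\le6M/\kappa$ on $B_r\setminus B_{r/2}$ whenever $\kappa>0$. Comparing volumes gives $N+1\gtrsim\kappa^n$. The first bound shows that $N\ge1$, which completes the proof. ∎

The next result shows that the certificate has to be changed to reach this rate.

**Theorem 3 (Cost of a Fixed Certificate).** *Consider the stabilization setting under Assumption 2, with $\ell_f\ge\max\{1,\ell_g\}$ and $U\ge1$. Suppose that (2) with $C=V$ and $|u|\le U$ is feasible whenever $r_0/4\le|x|\le2r_0$. Then*
$$
N+1\gtrsim\ell_f^{\,d}\kappa^m .
$$

*Proof.* Assumption 1(c) gives $|\nabla V(x)|\ge\mu|x|/(2M^2)$ on $B_1$. Hence $p=\nabla V/|\nabla V|$ is Lipschitz on the given annulus. Let $u$ be feasible at $x$. Apply Lemma 3 with $b$ and $Au$ as large as possible in the direction $p(x)$. Then (2) yields $(\ell_f+\ell_g|u|)\rho(x)\le2(M+|g^\top p|\,|u|)$, and so
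$$
\rho(x)\le2M/\ell_f+2|g(x)^\top p(x)|/\kappa . \tag{11}
$$
The last term is absent where $g^\top p=0$. We may assume $\kappa>0$.

Solutions of $\dot x=-\nabla V(x)$ from $B_r$ stay in $B_1$ and converge uniformly to the origin. By Lemma 4, the Lipschitz map $x\mapsto(|x|,Q(x)p(x))$ therefore takes
$$
Z=\{x:\ r_0/2\le|x|\le r_0,\ \ g(x)^\top p(x)=0\}
$$
onto $[r_0/2,r_0]\times S^{d-1}$.

Put $t=r_0\kappa/(8\ell_f)\le r_0/4$. By this surjectivity, a maximal $2t$-separated subset of $Z$ has $\gtrsim t^{-d}$ points. The $t$-neighborhood of $Z$ thus has volume $\gtrsim t^m$. On this neighborhood $|g^\top p|\lesssim t$, so (11) gives $\rho\lesssim1/\ell_f$. Comparing volumes, we get $N+1\gtrsim t^m\ell_f^{\,n}\asymp\ell_f^{\,d}\kappa^m$. ∎

For fixed $\varepsilon$ and $U=\infty$, faceting thus replaces a cost of at least $\ell_f^{\,d}\ell_g^{\,m}$ by $\ell_f^{\,d}+\ell_g^{\,n}$. When $\ell_g=\ell_f^{\,d/n}$, the saving is a factor of order at least $\ell_f^{\,dm/n}$.

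*Remark 3.* A fixed certificate also rules out a universal design with exponent below $n$. Take $f=\hat f=-x$, $\hat g=0$ and $V=|x|^2$, and let $g$ be any constant matrix with orthonormal columns. Every $x$ satisfies $g^\top x=0$ for some such $g$. By (11), a single list of experiments that serves all of these systems has $N+1\gtrsim\ell_f^{\,n}$.

## V. Safety

A barrier function needs to be certified only on its zero level set, which saves one more dimension. As in [1], negative values are safe.

Let $\beta>0$, and suppose that $V(0)<-\beta$ and $V>\beta$ on the unit sphere. Suppose that Assumption 1 holds on $\Omega=\{x\in B_1:|V(x)|\le\beta\}$ with $\alpha(0)=0$. Put $\mathcal S_\pm=\{x\in B_1:V(x)\le\pm\beta\}$. Let $N^\star_{\rm safe}$ be the least size of a dataset for which one locally Lipschitz feedback keeps all solutions from $\mathcal S_-$ inside $\mathcal S_+$, for every consistent system.

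**Theorem 4 (Sample Complexity of Safety).** *In this setting, let $U=\infty$ and $\ell_f\ge\max\{1,\ell_g\}$. Then*
$$
N^\star_{\rm safe}+1\lesssim\ell_f^{\,d-1}+\ell_g^{\,n-1}.
$$
*If Assumption 2 holds and the range of $g$ is constant on $B_2$, the reverse inequality holds as well. It then applies to arbitrary controllers, including those that know the system.*

*Proof.* *1) Sufficiency.* Use the construction of Theorem 1 with a fixed $\nu<\beta$ and a fixed $\varepsilon$ such that $\Omega\subseteq\mathcal A$. First take only the $O(1)$ samples at the vertices, and construct $C$. We have $C<0$ on $\mathcal S_-$ and $C>0$ on $B_1\setminus\mathcal S_+$, and the set $\Gamma=\{x\in B_1:C(x)=0\}$ lies in $\Omega$. By (4), it suffices to certify $C$ on $\Gamma$.

Let $W=V+\eta\zeta$ be the certificate before smoothing. It is Lipschitz on $B_2$, and $|C-W|\le\delta$ on $B_1$. Let $\sigma$ be a face of $\mathcal T$ of dimension $j\ge1$, and let $\tau$ be one of its edges. By (7), the derivative of $W$ along $w_\tau$ has magnitude at least $\theta|v_\tau|/2$ throughout $\sigma$. By Fubini's theorem, $\{x\in\sigma:|W(x)|\le s\}$ has $j$-dimensional volume $O(s)$.

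It follows that, for fixed $c$ and $t\le1$, the set $\{x\in\sigma:|W(x)|\le ct\}$ has a $t$-net of size $O(t^{1-j})$. Indeed, consider the open balls of radius $t/2$ about a $t$-separated subset. They meet $\sigma$ in disjoint sets of volume $\gtrsim t^j$, on which $|W|\lesssim t$.

Since $\delta\lesssim\delta_1$, the case $j=n$ gives a $\delta_1$-net of $\Gamma$ with $O((1+\ell_g)^{n-1})$ points. Take forced samples there. Points of $\Sigma$ within $2nK\delta$ of $\Gamma$ satisfy $|W|\lesssim\delta$, so the case $j=d$ gives a $\delta\varepsilon$-net of them with $O(\ell_f^{\,d-1})$ points. Take unforced samples there. The two cases in the proof of Theorem 1 now apply at every $x\in\Gamma$.

*2) Necessity.* Fix $a\in(0,1)$ with $B_a\subseteq\mathcal S_-$. Let $Q$ be a constant $d\times n$ matrix with orthonormal rows and $Qg=0$ on $B_2$. We treat two cases together:
$$
(R,j,\ell)=(Q,d,\ell_f)\qquad\text{and}\qquad(R,j,\ell)=(I,n,\ell_g).
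$$
We must show that $N+1\gtrsim\ell^{\,j-1}$. Put $t=c_1/\ell$ for a large constant $c_1$. If $\ell<2c_1/a$ there is nothing to prove, so assume $t\le a/2$.

Suppose that some ray $\{s\omega:s\ge a\}$, with $\omega\in S^{j-1}$, stays at distance at least $t$ from $RX$. Let $P$ be the set of $x\in B_1$ for which $Rx$ lies on this ray. Put $\psi=\max\{0,\,1-\operatorname{dist}(\cdot,P)/t\}$ and
$$
f'=f+\psi R^\top(\omega-Rf),\qquad g'=g-\psi R^\top Rg .
$$
Both perturbations are supported in $B_2$, vanish on $X$, and have Lipschitz constant $O(1/t)$. The second is zero when $R=Q$. For large $c_1$, Assumption 2 and $\ell_g\le\ell_f$ show that $(f',g')$ is consistent.

On $P$ we have $R\dot x=\omega$ for every input. By uniqueness of solutions, the solution from $aR^\top\omega\in\mathcal S_-$ therefore moves within $P$ until it reaches the unit sphere, whatever input is applied. This violates safety.

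Every such ray must therefore pass within $t$ of $RX$. One point does this for a set of directions of measure $O(t^{j-1})$, so $N+1\gtrsim t^{1-j}$. ∎

## VI. Inverted Pendulum

For the example simulated in [1], the coefficient of $\log(1/\varepsilon)$ can be found exactly. Write $x=(y,z)$ for the angle and the angular velocity. The system and the model have the form
$$
f=\begin{bmatrix}z\\a\sin y\end{bmatrix},\qquad\hat f=\begin{bmatrix}z\\\hat a\sin y\end{bmatrix},\qquad g=\begin{bmatrix}0\\b(y)\end{bmatrix},
$$
with $b$ positive and Lipschitz, and $\hat g$ constant. Put $\Delta=|a-\hat a|$. Assumptions 1 and 2 are not used here, and constants may depend on everything except $\varepsilon$.

**Theorem 5 (Exact Rate for the Pendulum).** *Let $U=\infty$, $r>0$ and $\ell_f>\max\{1,\Delta\}$, and let $\ell_g$ be any valid bound. Then*
$$
\lim_{\varepsilon\to0}\frac{N^\star}{\log(1/\varepsilon)}=\frac1{\operatorname{artanh}(1/\ell_f)} .
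$$

*Proof.* *1) Necessity.* Define a norm by $\|x\|_*^2=(1-\Delta^2/\ell_f^2)y^2+z^2$. If a scalar function $\psi$ is $\ell_f$-Lipschitz in this norm, then $f-\hat f+\psi e_1$ is $\ell_f$-Lipschitz in the Euclidean norm. This follows by adding the squared increments of its two components.

Take an informative dataset, and let $F$ be the true closed-loop field. Let $\varepsilon<s\le r_1:=r\sqrt{1-\Delta^2/\ell_f^2}$. By Lemma 4, for each choice of sign there is a state with $\|x\|_*=s$ and $F(x)=ze_1$, where $z\neq0$ has that sign. The function
$$
\psi(x')=-\operatorname{sgn}(z)\max\{0,\ |z|-\ell_f\|x'-x\|_*\}
$$
vanishes at the origin, and adding $\psi e_1$ to the drift makes $x$ an equilibrium. This perturbation must be inconsistent with the data. Hence some sample satisfies
$$
\|x_i-x\|_*<|z|/\ell_f\le s/\ell_f .
$$
The velocity of this sample has the sign of $z$, and $\|x_i\|_*/s$ lies between $1-1/\ell_f$ and $1+1/\ell_f$. One sample thus serves only one sign, and only an interval of values of $\log s$ of length $2\operatorname{artanh}(1/\ell_f)$. Summing over the two signs gives
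$$
N\ge\frac{\log(r_1/\varepsilon)}{\operatorname{artanh}(1/\ell_f)} .
$$

*2) Sufficiency.* Fix $w\in(0,1)$, and choose $\lambda>0$ with $\lambda/\sqrt{1+\lambda^2}>w$. Take $C=y^2+(z+\lambda y)^2$ and $\alpha=0$. As in Theorem 2, it suffices to certify $C$ on $\{c\varepsilon\le|x|\le R\}$ for a small $c$ and a large $R$.

The derivative $L_gC$ vanishes on the line $Z=\{z=-\lambda y\}$. Place unforced samples on both halves of $Z$ at the radii $R\chi^j$ for $0\le j\le J$, where
$$
\chi=\frac{\ell_f-w}{\ell_f+w}
$$
and $J$ is the first index with $R\chi^J\le c\varepsilon$. Each $x\in Z$ in the annulus then has a sample with $\ell_f|x-x_i|\le w|x|$. On $Z$ we have $\nabla C=2ye_1$, which is orthogonal to $\tilde F_i$. Hence, for some $c'>0$,
$$
H_i(x)\le-2|y|\,(|z|-w|x|)\le-c'|x|^2 .
$$
Each factor in $H_i$ is Lipschitz in the state and has size $O(|x|)$. Rotating $x$ through an angle $\phi$ therefore changes $H_i$ by $O(|\phi|\,|x|^2)$. So these samples certify $C$ on the part of the annulus inside a cone about $Z$, whose aperture does not depend on $\varepsilon$.

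In $B_R$ outside this cone, we have $|L_gC|\gtrsim|x|$, while $|L_fC|\lesssim|x|$ and $|\nabla C|\lesssim|x|$. By (3), two large inputs of opposite sign on a fixed finite net certify $C$ at all nonzero states there. Altogether
$$
N\le2J+O(1)=\frac{\log(1/\varepsilon)}{\operatorname{artanh}(w/\ell_f)}+O(1).
$$
Divide by $\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $w\uparrow1$. ∎

The parameters of [1] give $\Delta=1/0.63$. For $\ell_f$ just above this value, each tenfold reduction of the target radius asymptotically costs about $3.1$ samples. These samples can all be unforced, and the rate does not depend on the actuation uncertainty.

## VII. Conclusion

Under the stated regularity assumptions, robust data-driven stabilization needs fine measurements of the drift only on a set of dimension $n-m$. This set can be chosen before the system is seen, provided that the certificate is then adapted to it. In the regime of Theorem 2, the convex constraint of [1] is within a constant factor of the best locally Lipschitz static feedback in its use of data.

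The dependence of our constants on dimension has not been optimized, and the design requires exact derivative measurements at prescribed states. The lower bound for stabilization does not cover time-varying feedback. Whether such feedback can lower the exponent by using Lie brackets of uncertain input fields is a question we leave open.
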